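# Weight Decay Forces Geometric Factual Recall over Fixed Gaussian Attribute Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Why would a network store arbitrary facts linearly? Ravfogel et al. (2026) constructed a *geometric* memory, in which a subject's embedding is a linear superposition of its attributes and the MLP only selects among them. They also observed this memory in trained models. We prove a converse.

We consider $R$ bijections on $N$ entities, where almost every subject has $R$ distinct attributes. The model has uniform attention, learned embeddings, one hidden ReLU layer that may be arbitrarily wide, and fixed Gaussian attribute codes of dimension $q$, with $N$ at least a fixed power of $Rq$. The MLP's input matrix has bounded operator norm, and the other weights are decayed. Under the square loss, **every near-minimizer is geometric**, and its frozen MLP transfers to new facts.

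We also compute the optimal predictor. Above an explicit level of weight decay, it stores a subject's attributes but not which relation each belongs to. For cross-entropy, with $R$ fixed and $q\ge\log^4N$, we obtain the same geometry, the same threshold, and a closed form for the predicted distribution. Finally, for GELU or SiLU networks of any fixed depth, the square loss with suitably scaled decay on all trained weights forces linear decodability of the attributes.

## 1 Introduction

Many relations can be decoded from a language model's representation of the subject by an affine map (Hernandez et al., 2024). Ravfogel et al. (2026) proposed a mechanism for this. Each subject embedding holds the codes of all $R$ of its attributes, and the relation token opens the MLP gates that pass the requested one. Their trained models show this structure: attributes are linearly decodable, and a frozen MLP answers questions about new facts once the embeddings are rewritten. When capacity is scarce, most errors return another attribute of the correct subject.

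Their theorem shows that such a solution exists, but many other solutions exist too. A wide MLP can assign a neuron to each fact, or decode a compact embedding that has no linear structure at all. What makes the linear solution the preferred one?

We show that weight decay does, in a model that can express all of these alternatives. We determine the optimal value of the regularized objective up to a vanishing error. We then show that approaching this value constrains almost all of the network, neuron by neuron. A neuron's input from the subject must be a linear function of the attribute codes, and whether it fires must be decided by the relation.

The reason is geometric. As its subject input varies, a neuron's responses to the $R$ relations trace a piecewise linear curve in $\mathbb R^R$. Among curves of bounded speed, a straight line correlates best with Gaussian data, and every kink in the bulk of the data has a cost.

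**Our contributions.** All results assume fixed Gaussian attribute codes and $N\ge\mathrm{poly}(Rq)$. The first three concern the ReLU model and the admissible fact sets of Section 2.

- **Geometric memory is necessary (Theorem 4.1).** Under the square loss, all near-minimizers have superposed embeddings, a relation-gated MLP, and zero-shot transfer. There is no upper bound on width or embedding dimension, and the facts need not be random.
- **An exact binding threshold (Corollary 4.2).** The optimal output depends on the relation exactly when the normalized weight decay is below $\sqrt{(R-1)/(2R-1)}$.
- **The cross-entropy optimum (Theorem 4.3).** For fixed $R$ and $q\ge\log^4N$, near-minimizers are again geometric. Below the threshold, between 26% and 30% of the limiting error probability falls on the subject's other attributes.
- **Deep smooth networks (Theorem 4.4).** For GELU or SiLU, any fixed depth, and the square loss, suitably scaled decay on all trained weights forces affine decodability.

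## 2 Preliminaries and Problem Setup

### 2.1 Task Formulation

A *fact set* $g$ consists of bijections $g_1,\dots,g_R:[N]\to[N]$ with $R\ge2$. The answer to the query $(s,r)$ is $g_r(s)$. A subject is *degenerate* if two of its attributes coincide, and $g$ is *admissible* if at most $\sqrt N$ subjects are degenerate. By Markov's inequality, uniformly random bijections are admissible with probability at least $1-R^2/\sqrt N$. Structured fact sets such as $g_r(s)=s+r \bmod N$ are also admissible.

Draw $\tilde u_1,\dots,\tilde u_N$ independently from $\mathcal N(0,I_q)$ and subtract their mean to obtain the *attribute codes* $u_1,\dots,u_N$. These form a fixed unembedding: an output $f\in\mathbb R^q$ gives token $t$ the logit $\langle u_t,f\rangle$.

We write $\mathbb E_s$ for the average over subjects and $\bar u_s=\frac1R\sum_ru_{g_r(s)}$. Matrix norms are Frobenius norms unless marked otherwise, and logarithms are natural.

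### 2.2 Architecture and Objective

As in the single-hop construction and experiments of Ravfogel et al., attention is uniform, so the MLP receives the sum of a subject embedding $e_s\in\mathbb R^d$ and a relation embedding $p_r\in\mathbb R^d$. The output is

$$f(s,r)=W_2\,\sigma\big(W_1(e_s+p_r)\big),\qquad W_1\in\mathbb R^{m\times d},\quad W_2\in\mathbb R^{q\times m},$$

where $\sigma$ is the ReLU and $W_1$ absorbs the value matrix. We omit normalization and the residual path around the MLP. We assume $d\ge R(q+1)$ and $m\ge2R^2q$.

The parameters $\theta=(e,p,W_1,W_2)$ are all trainable, subject to $\|W_1\|_{\rm op}\le1$. For a fixed $\lambda\in(0,1)$, the objective is

$$\mathcal L(\theta)=\mathbb E_s\sum_r\ell\big(f(s,r),g_r(s)\big)+\Omega(\theta),$$

$$\Omega(\theta)=\frac\lambda2\sqrt{\frac RN}\Big(\sum_s\|e_s\|^2+\sum_r\|p_r\|^2+\|W_2\|^2\Big).$$

The loss $\ell(f,t)$ is either the square loss $\frac12\|f-u_t\|^2$ or the cross-entropy of the logits.

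Taking $d=m$ and $W_1=I$ gives every two-layer ReLU network on one-hot inputs, with ordinary weight decay. For large $m$, this includes the key–value memory with one neuron per fact.

### 2.3 Geometric Solutions

Let $D_r$ be the diagonal $0/1$ matrix marking the positive coordinates of $W_1p_r$. It depends only on the relation. We call $\theta$ **$\delta$-geometric** if there are $A_1,\dots,A_R\in\mathbb R^{d\times q}$ such that

$$\mathbb E_s\Big\|e_s-\sum_rA_ru_{g_r(s)}\Big\|^2\le\delta\,\mathbb E_s\|e_s\|^2,\tag{1}$$

$$\mathbb E_s\sum_r\big\|\sigma(W_1(e_s+p_r))-D_rW_1(e_s+p_r)\big\|^2\le\delta\,\mathbb E_s\|e_s\|^2.\tag{2}$$

Condition (1) is linear superposition. Condition (2) says that the nonlinearity acts as a mask chosen by the relation.

## 3 Related Work

Much of the theory of factual recall concerns capacity. It treats weights as associative memories over given embeddings (Bietti et al., 2023; Nichani et al., 2025), or constructs efficient fact-storing MLPs (Dugan et al., 2025). Noroozizadeh et al. (2025) asked why sequence models memorize geometrically when lookup is available. Reddy et al. (2026) showed experimentally that memorization alone need not produce geometry. The superposition mechanism, the transfer experiment and the notion of a gating failure are due to Ravfogel et al. (2026). To our knowledge, no earlier result shows that this mechanism is necessary at the optimum.

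Linear relation decoding has mostly been studied empirically (Hernandez et al., 2024; Rohweder et al., 2026). Theories of linear representations have used latent-variable models of the data (Jiang et al., 2024) and solvable learning dynamics (Yang et al., 2026). Our facts have no assumed latent structure.

The closest work on the selector is that on gated linear networks (Saxe et al., 2022). Jarvis et al. (2025) match ReLU training to a context-gated linear network on tasks with context-specific output blocks, assuming diagonalizability and alignment. In their three-context task, each pathway is active in all contexts or in all but one. The same gate patterns appear in our cross-entropy construction. We study regularized minimizers with a shared output space, and prove a bound over all neurons, including those gated by the subject.

Our method uses the neuron-wise duality of convex neural networks (Bach, 2017; Pilanci and Ergen, 2020). Morwani et al. (2024) used such a duality to derive Fourier features in modular addition with quadratic activations. We also use the classical fact that half-spaces maximize the Gaussian barycenter among sets of given measure, whose deficit Eldan (2015) used to quantify stability. The new step is a rigidity estimate for ReLU neurons, Lemma A.2.

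## 4 Factual Recall under Weight Decay

We first explain the idea for one neuron and then state the results. Complete proofs are in Appendix A.

### 4.1 Warm-Up: A Single Neuron

Consider a neuron that receives $X$ from the subject and $b_r$ from relation $r$. After normalization, its value in the dual problem has the form $\mathbb E\langle Z,\Gamma(X)\rangle$. Here $\mathbb EX^2=1$, and $\Gamma$ is a curve of speed at most one with a kink at each $-b_r$. The vector $Z\in\mathbb R^R$ lists the subject's attribute codes, projected on the neuron's output direction.

Suppose for intuition that $Z$ is exactly standard Gaussian. Since embeddings are free, $X$ may depend on $Z$ in any way. Let $X^*$ have the law of $X$ and be a nondecreasing function of a standard Gaussian $G$. Comparing each level set of $X$ with a half-space gives

$$\mathbb E\langle Z,\Gamma(X)\rangle=\int\big\langle\Gamma'(t),\mathbb E[Z1_{X>t}]\big\rangle\,dt\le\int\mathbb E[G1_{X^*>t}]\,dt=\mathbb E[GX^*]\le1.$$

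Equality requires $X$ to be Gaussian and $\Gamma'(t)$ to point along the barycenter $\mathbb E[Z1_{X>t}]$. That barycenter moves continuously in $t$, whereas $\Gamma'$ jumps at a kink. An efficient neuron must therefore keep its kinks in the tails of $X$. Its gate is then set by the relation, and its best input is linear in $Z$.

### 4.2 Every Near-Minimizer Is Geometric

Let $(\lambda_0,\lambda_1)$ minimize $(1-\lambda_0)^2+(R-1)(1-\lambda_1)^2$ subject to

$$\lambda_1^2\,x(1-x)+\lambda_0^2\,x^2\le\lambda^2\qquad\text{for }x=\tfrac1R,\tfrac2R,\dots,1.\tag{3}$$

Put $\alpha_i=1-\lambda_i$ and

$$f^*_g(s,r)=\alpha_0\,\bar u_s+\alpha_1\,(u_{g_r(s)}-\bar u_s).$$

The first term records which attributes the subject has. The second binds an attribute to its relation.

**Theorem 4.1.** *There is an absolute constant $c>0$ for which the following holds. Use the square loss on $g$, let $N$ be sufficiently large in terms of $\lambda$, and let $Rq\le N^c$. Fix admissible fact sets $g$ and $g'$. With probability at least $1-N^{-c}$ over the codes, every $\theta$ with $\mathcal L(\theta)\le\min\mathcal L+N^{-1/10}$ has these properties.*

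1. ***Structure.*** *It is $N^{-c}$-geometric, with some matrices $A_1,\dots,A_R$.*
2. ***Output and linear readout.*** *We have $\mathbb E_s\sum_r\|f(s,r)-f_g^*(s,r)\|^2\le N^{-c}$. The same bound holds with $f(s,r)$ replaced by the affine readout $W_2D_rW_1(e_s+p_r)$.*
3. ***Transfer.*** *Keep $p,W_1,W_2$ fixed and set $e'_s=\sum_rA_ru_{g'_r(s)}$. The resulting output $f'$ satisfies $\mathbb E_s\sum_r\|f'(s,r)-f^*_{g'}(s,r)\|^2\le N^{-c}$.*

In particular, however large $d$ is, the subject embeddings concentrate in a subspace of dimension at most $Rq$. With $q=\Theta(\log N)$, this is the dimension $O(R\log N)$ of the construction of Ravfogel et al.

The proof (Appendix A.4) bounds $\mathcal L$ below by an explicit constant, plus an output error, plus a nonnegative deficit for each neuron. A gated linear network attains the constant up to a vanishing error, so all of the remaining terms must be small.

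**Remark.** A norm estimate that is tight only up to a constant factor could not prove this theorem. Our optimal construction (Lemma A.4) transmits linear features $z(s)$ through pairs of neurons. Given signs $\chi_s$ and larger $d,m$, replace each pair by four neurons with inputs $\pm\chi_sz_+(s)$ and $\pm\chi_sz_-(s)$. Give them bias zero when the gate is open and a large negative bias otherwise. Since $\sigma(\chi y)+\sigma(-\chi y)=|y|$, they can produce the same outputs, and the rebalanced penalty grows by a factor of at most $2\sqrt2+o(1)$. With random signs, these embeddings are uncorrelated with the attributes.

### 4.3 The Binding Threshold

Define

$$\lambda^*=\sqrt{\frac{R-1}{2R-1}}.$$

**Corollary 4.2.** *We have $\alpha_1=0$ if and only if $\lambda\ge\lambda^*$, and in that case $f_g^*(s,r)=(1-\lambda)\bar u_s$. In the setting of Theorem 4.1, the following hold on all but an $O(N^{-c})$ fraction of queries, where $C$ is an absolute constant.*

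1. *If $\lambda\le1/3$ and $q\ge C\log N$, the correct attribute has the largest logit. This holds for the model, its affine readout, and the transferred model.*
2. *If $\lambda\ge\lambda^*$ and $q\ge CR^2\log N$, the largest logit belongs to one of the subject's $R$ attributes.*

In the second regime, apart from a vanishing fraction of queries, every error is a *gating failure*: the answer has the right subject and the wrong relation. Such errors thus occur at the global optimum. Neurons that fire for every relation are the first to justify their cost, and they carry only the unordered collection of attributes.

### 4.4 Cross-Entropy

For cross-entropy, set $\lambda_1=\min\{1,\lambda/\lambda^*\}$ and $\beta=(\lambda_1-\lambda)/R$, and define

$$\pi_{s,r}=(1-\lambda_1)\,\delta_{g_r(s)}+\beta\sum_{r'}\delta_{g_{r'}(s)}+\lambda\,\mathrm{Unif}[N].$$

Let $\hat\pi_{s,r}$ be the model's softmax distribution.

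**Theorem 4.3.** *Use cross-entropy, and fix $R$ and $\lambda$. Let $g$ be admissible, let $N$ be sufficiently large, and let $\log^4N\le q\le N^c$. Put $\gamma=(\log N)^{3/2}/\sqrt q$. With probability at least $1-N^{-c}$, every $\theta$ with $\mathcal L(\theta)\le\min\mathcal L+\gamma$ is $O(\gamma^{1/12})$-geometric and satisfies*

$$\mathbb E_s\sum_r\mathrm{KL}(\pi_{s,r}\,\|\,\hat\pi_{s,r})=O(\gamma).$$

*The implied constants depend only on $R$ and $\lambda$.*

For $\lambda<\lambda^*$, the limiting share of the error probability on the subject's other attributes is

$$\frac{(R-1)\beta}{\lambda+(R-1)\beta}=\frac y{1+y},\qquad y=\sqrt{x(1+x)}-x,\quad x=\frac{R-1}R.$$

This share does not depend on $\lambda$. It increases from about $0.268$ at $R=2$ to $1-1/\sqrt2\approx0.293$. Uniformly distributed errors would give a share of about $R/N$.

| Weight decay | Square-loss output | Cross-entropy: correct attribute | Cross-entropy: each other attribute of $s$ |
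|---|---|---|---|
| $\lambda^*\le\lambda<1$ | independent of $r$ | $(1-\lambda)/R$ | $(1-\lambda)/R$ |
| $0<\lambda<\lambda^*$ | depends on $r$ | $1-\lambda/\lambda^*+\beta$ | $\beta$ |

*Table 1: The optimal predictor as $N\to\infty$.*

### 4.5 Deep Networks with Smooth Activations

For smooth activations, a simpler argument gives linear decodability at any fixed depth, with no operator-norm constraint. Let

$$f(s,r)=W_L\,\sigma\big(\cdots\sigma(W_1(e_s+p_r))\big),$$

where $\sigma$ is GELU or SiLU, $d\ge R(q+1)$, and all hidden widths are at least $4Rq$. Decay all embeddings and matrices equally:

$$\mathcal L'(\theta)=\tfrac12\mathbb E_s\sum_r\|f(s,r)-u_{g_r(s)}\|^2+N^{-\frac1{L+1}-\nu}\|\theta\|^2.$$

**Theorem 4.4.** *Fix $L\ge2$ and $0<\nu\le\frac1{2(L+1)^2}$. There is $c'>0$ such that, for sufficiently large $N$ and $Rq\le N^{c'}$, the following holds with probability at least $1-1/N$ for all maps $g_r:[N]\to[N]$. We have $\inf\mathcal L'\le N^{-3\nu/4}$, and every $\theta$ with $\mathcal L'(\theta)\le N^{-\nu/2}$ satisfies*

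$$\mathbb E_s\sum_r\|u_{g_r(s)}-M_re_s-c_r\|\le C_LR\,N^{-\nu/4}.$$

*Here $c_r$ and $M_r$ are the network's value and Jacobian at subject embedding zero, for relation $r$.*

The subject table pays for $N$ rows, so weight decay makes each row small. The later layers can afford to amplify the linear term of the resulting signal, but not its quadratic term. This theorem gives the affine readout only. It does not assert (1) or transfer.

## 5 Discussion

In the ReLU model studied here, superposition and selection follow from the objective. Under the square loss, so does transfer to new facts. The same calculation shows that gating failures are optimal when the weight budget is tight. Linear structure therefore needs no statistical regularity in the facts. It can arise because linear neurons are the cheapest way to produce Gaussian attribute codes.

**Limitations.** The unembedding is fixed, whereas Ravfogel et al. train it, and the ReLU results use its Gaussian law. Those results also constrain $W_1$ instead of decaying it. Learned attention and normalization are not covered. We characterize near-minimizers and do not prove that gradient descent reaches them. Transfer is proved only for the square loss. Our exponents are small, so the bounds are asymptotic and give no numerical guarantee at the sizes used in their experiments. Finally, our threshold limits norm while their error experiment limits dimension, so the agreement between the two is qualitative.

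## Appendix A: Proofs from Section 4

Put

$$\mu=\lambda\sqrt R,\qquad K=Rq\log N,\qquad\eta=N^{-1/5},\qquad\eta'=4\sqrt{K\eta}.$$

Throughout, $c$ is small and $N$ is large. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le C_\lambda K^Cb$. Let $G$ be a standard Gaussian, with density $\varphi$. Let $\mathbf 1_S\in\mathbb R^R$ be the indicator of $S$, and let $J=\mathbf 1\mathbf 1^\top/R$.

Let $Y_s,F_s\in\mathbb R^{R\times q}$ have rows $u_{g_r(s)}$ and $f(s,r)$, and put $y_s=\mathrm{vec}(Y_s)$. Since the codes are centered and each $g_r$ is a bijection, $\mathbb E_sY_s=0$.

In A.2–A.6 we multiply $e$ and $p$ by $N^{1/4}$ and divide $W_2$ by $N^{1/4}$. This preserves the outputs and all the claims, and turns the penalty into

$$\Omega=\frac\mu2\Big(\mathbb E_s\|e_s\|^2+\frac1N\sum_r\|p_r\|^2+\|W_2\|^2\Big).$$

### A.1 Properties of the Codes

**Lemma A.1.** *For a fixed admissible $g$, the following hold with probability at least $1-N^{-1/2}$.*

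- **(P1)** $\|Y_s\|\le K$ for all $s$.
- **(P2)** $\|\mathbb E_sy_sy_s^\top-I\|_{\rm op}\le\eta$.
- **(P3)** $\mathbb E_s(\langle w,y_s\rangle-z)_+\le\mathbb E(G-z)_++\eta$ for all unit $w$ and all real $z$.
- **(P4)** If $q\ge\log N$, then $|\langle u_t,u_{t'}\rangle/q-1_{t=t'}|\le\zeta:=C\sqrt{\log N/q}$ for all $t,t'$.

*Proof.* The chi-square tail bound gives $\max_t\|u_t\|^2\le2q+6\log N$ with probability at least $1-1/N$, which implies (P1). Each inner product in (P4) is a sum of $q$ independent subexponential terms of mean $1_{t=t'}-1/N$. Bernstein's inequality and a union bound give (P4) with probability at least $1-1/N$.

Each entry of $\mathbb E_sy_sy_s^\top$ is a quadratic form in $\tilde u$ whose matrix has Frobenius norm at most $N^{-1/2}$. Its variance is therefore at most $2/N$. By admissibility, its mean is within $N^{-1/2}$ of the corresponding entry of $I$. Markov's inequality for the squared Frobenius error shows that (P2) fails with probability at most $3(Rq)^2N^{-3/5}$.

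For (P3), first fix $(w,z)$. The variable $\langle w,y_s\rangle$ is a centered Gaussian. Its variance is at most $1$ for nondegenerate $s$ and at most $R$ otherwise. Hence the left side has mean at most $\mathbb E(G-z)_++\sqrt{R/N}$. It is also a $\sqrt{R/N}$-Lipschitz function of $\tilde u$, because each code occurs $R$ times among the rows of the $Y_s$. By Gaussian concentration, it exceeds its mean by $\eta/2$ with probability at most $\exp(-\eta^2N/(8R))$.

Take a union bound over a $1/N$-net of the unit sphere times $[-K,K]$, of size at most $(CN)^{Rq+2}$. On (P1), both sides of (P3) are $(K+1)$-Lipschitz in $(w,z)$, so (P3) follows for $|z|\le K$. For $z>K$ the left side is $0$, and for $z<-K$ it is $-z\le\mathbb E(G-z)_+$. ∎

We assume these properties from now on.

### A.2 Rigidity of One Neuron

Call a symmetric matrix $\Lambda\in\mathbb R^{R\times R}$ a *$\kappa$-certificate* if

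$$\kappa\mu\le\|\Lambda\mathbf 1_S\|\le\mu\qquad\text{for every nonempty }S\subseteq[R].$$

Put $n_S=\Lambda\mathbf 1_S/\mu$, and call $S$ *tight* if $\|n_S\|=1$.

**Lemma A.2.** *Let $\Lambda$ be a $\kappa$-certificate, let $v\in\mathbb R^q$ be a unit vector, and put $\xi_s=Y_sv$. Let $x\in\mathbb R^N$ satisfy $\mathbb E_sx_s^2=1$, and let $b\in\mathbb R^R$. Define*

$$\rho=\mu^{-1}\,\mathbb E_s\langle\xi_s,\Lambda\sigma(x_s\mathbf 1+b)\rangle,\qquad\varepsilon=1+2\eta'-\rho.$$

*Then $\varepsilon\ge\eta'$. If $\varepsilon\le1$, then $\tau=\min_r|b_r|$ and $S=\{r:b_r>0\}$ satisfy*

$$\varphi(\tau)\le68\,\kappa^{-2}\varepsilon^{1/6},\tag{4}$$

$$\mathbb E_s(|x_s|-\tau)_+^2\le C\kappa^{-2}\varepsilon^{1/6},\tag{5}$$

$$\mathbb E_s(x_s-\langle n_S,\xi_s\rangle)^2\le C\sqrt R\,\kappa^{-1}\varepsilon^{1/12}.\tag{6}$$

*Proof.* **Step 1: decomposing the deficit.** Let $\Gamma(t)=\Lambda\sigma(t\mathbf 1+b)/\mu$. Away from the kinks, $\Gamma'(t)=n_{S(t)}$ with $S(t)=\{r:t+b_r>0\}$, so $\|\Gamma'\|\le1$. Put

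$$P(t)=\Pr\nolimits_s(x_s>t),\qquad\bar\xi(t)=\mathbb E_s[\xi_s1_{x_s>t}].$$

Since $\mathbb E_s\xi_s=0$, Fubini's theorem gives $\rho=\int\langle\Gamma'(t),\bar\xi(t)\rangle\,dt$.

Let $x^*$ be a nondecreasing function of $G$ with the same law as $x_s$, and put $\psi(t)=\mathbb E[G1_{x^*>t}]$. The event $\{x^*>t\}$ is an upper tail of $G$ of probability $P(t)$, so

$$\psi(t)=\inf_z\{zP(t)+\mathbb E(G-z)_+\}.$$

For any unit $n$ and any $z$,

$$\langle n,\bar\xi(t)\rangle\le zP(t)+\mathbb E_s(\langle n,\xi_s\rangle-z)_+.$$

Applying (P3) with $w=\mathrm{vec}(nv^\top)$ yields $\|\bar\xi(t)\|\le\psi(t)+\eta$. Centering, (P1) and Chebyshev's inequality also give $\|\bar\xi(t)\|\le K\min\{P(t),1-P(t)\}\le K/t^2$. Thus, with $h(t)=\min\{\eta,K/t^2\}$,

$$\Delta(t):=\psi(t)+h(t)-\langle\Gamma'(t),\bar\xi(t)\rangle\ge0.$$

We have $\int h=\eta'$ and $\int\psi=\mathbb E[Gx^*]=1-\frac12\mathbb E(x^*-G)^2$. Therefore

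$$\varepsilon=\eta'+\tfrac12\mathbb E(x^*-G)^2+\int\Delta(t)\,dt.\tag{7}$$

In particular $\varepsilon\ge\eta'\ge\eta$.

**Step 2: kinks lie in the tails.** Suppose $\varepsilon\le1$. Fix $r$, and put $t_0=-b_r$ and $\omega=\varepsilon^{1/3}$. By (7) and Markov's inequality, the event

$$\{|x^*-G|>\omega\}\cup\{|G-t_0|\le2\omega\}$$

has probability at most $4\omega$. Outside it, $1_{x^*>t}=1_{G>t_0}$ for every $t$ with $|t-t_0|\le\omega$. For these $t$, it follows that $|P(t)-P(t_0)|\le4\omega$. Cauchy–Schwarz and (P2) then give

$$|\psi(t)-\varphi(t_0)|\le2\sqrt\omega,\qquad\|\bar\xi(t)-\bar\xi(t_0)\|\le3\sqrt\omega.$$

Since $\eta\le\sqrt\omega$, we also have $\|\bar\xi(t_0)\|\le\varphi(t_0)+3\sqrt\omega$.

For $0<y<\omega$, the set $S(t_0+y)$ strictly contains $S(t_0-y)$. The two corresponding tangents thus differ by a vector of norm at least $\kappa$. By the parallelogram law, their sum has norm at most $2-\kappa^2/4$. For almost every such $y$,

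$$\begin{aligned}\Delta(t_0+y)+\Delta(t_0-y)&\ge2\varphi(t_0)-4\sqrt\omega-\Big(2-\frac{\kappa^2}4\Big)\big(\varphi(t_0)+3\sqrt\omega\big)-6\sqrt\omega\\&\ge\frac{\kappa^2}4\varphi(t_0)-16\sqrt\omega.\end{aligned}$$

Integrate over $y\in(0,\omega)$ and use $\int\Delta\le\omega^3$. This gives $\kappa^2\varphi(t_0)/4\le17\sqrt\omega$, which proves (4).

**Step 3: the input is linear.** Since $\varphi(\tau+y)\le\varphi(\tau)e^{-y^2/2}$ for $y\ge0$, we have $\mathbb E(|G|-\tau)_+^2\le\sqrt{2\pi}\,\varphi(\tau)$. Together with (4) and $\mathbb E(x^*-G)^2\le2\varepsilon$, this proves (5).

On $(-\tau,\tau)$ we have $\Gamma'=n_S$. Hence $\|\Gamma(t)-\Gamma(0)-tn_S\|\le2(|t|-\tau)_+$ for all $t$. Using $\mathbb E_s\xi_s=0$, $\mathbb E_s\|\xi_s\|^2\le2R$ and (5),

$$\mathbb E_s[x_s\langle n_S,\xi_s\rangle]\ge\rho-C\sqrt R\,\kappa^{-1}\varepsilon^{1/12}.$$

Finally, $\rho\ge1-\varepsilon$ and $\mathbb E_s\langle n_S,\xi_s\rangle^2\le1+\eta$. Expanding the square proves (6). ∎

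### A.3 From Neurons to Networks

For each loss we will find a certificate $\Lambda$ and an identity

$$\mathcal L=\mathcal L_0+\mathrm{Div}+\Omega-\mathrm{Corr},\qquad\mathrm{Corr}=\mathbb E_s\langle\Lambda Y_s,F_s\rangle,\tag{8}$$

where $\mathcal L_0$ does not depend on $\theta$ and $\mathrm{Div}\ge0$.

For neuron $j$, let $x_j(s)=(W_1e_s)_j$, let $b_j(r)=(W_1p_r)_j$, and let $v_j$ be the $j$th column of $W_2$. Put $a_j=(\mathbb E_sx_j(s)^2)^{1/2}$.

If $a_j\|v_j\|>0$, apply Lemma A.2 to $x_j/a_j$, $b_j/a_j$ and $v_j/\|v_j\|$. Call the resulting quantities $\rho_j,\tau_j,S_j$, and put $\varepsilon_j=\min\{1,1+2\eta'-\rho_j\}$. For all other neurons put $\varepsilon_j=1$ and $\rho_j=0$.

Define a matrix $B\in\mathbb R^{m\times Rq}$ by

$$(B\,\mathrm{vec}\,Y)_j=\begin{cases}a_j\,n_{S_j}^\top Yv_j/\|v_j\|&\text{if }\varepsilon_j<1,\\0&\text{otherwise,}\end{cases}$$

and let $A_1,\dots,A_R$ be the blocks of $W_1^\top B$.

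**Lemma A.3 (necessity).** *Assume (8). Put $\Xi=\frac2\mu(\mathcal L-\mathcal L_0+2\eta'\Omega)$ and $V=\mathbb E_s\|e_s\|^2$. Then*

$$\mathrm{Div}\le\frac{\mu\Xi}2,\qquad\sum_ja_j^2\varepsilon_j^{1/12}\le V^{11/12}\Xi^{1/12},\qquad\mathrm{Corr}\le\sqrt{8\mu V\Omega}.\tag{9}$$

*Moreover, $\mathbb E_s\|W_1e_s-By_s\|^2$ and the left sides of (1) and (2) are each at most*

$$CR\kappa^{-2}\big(\Xi+V^{11/12}\Xi^{1/12}\big).$$

*Proof.* By homogeneity of the ReLU, $\mathrm{Corr}=\mu\sum_ja_j\|v_j\|\rho_j$. Since $\rho_j\le2$ and $\sum_ja_j^2\le V$, Cauchy–Schwarz gives the last bound in (9).

Put $U=\mathbb E_s(\|e_s\|^2-\|W_1e_s\|^2)\ge0$. Then

$$\Omega\ge\frac\mu2\Big(U+\sum_j(a_j-\|v_j\|)^2+2\sum_ja_j\|v_j\|\Big).$$

For $a,a'\ge0$ and $0\le\varepsilon\le1$, we have $(a-a')^2+2aa'\varepsilon\ge\varepsilon a^2$. Substituting in (8) gives

$$\frac\mu2\,\Xi\ge\mathrm{Div}+\frac\mu2\Big(U+\sum_ja_j^2\varepsilon_j\Big).$$

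This and Hölder's inequality prove the rest of (9).

Summing (6) with weights $a_j^2$ bounds $\mathbb E_s\|W_1e_s-By_s\|^2$. A neuron with $\varepsilon_j=1$ contributes exactly $a_j^2$. Next, $0\preceq I-W_1^\top W_1\preceq I$ gives

$$\mathbb E_s\|e_s-W_1^\top W_1e_s\|^2\le U\le\Xi.$$

The triangle inequality now bounds $\mathbb E_s\|e_s-W_1^\top By_s\|^2$, which is the left side of (1).

For (2), use the pointwise inequality

$$|\sigma(x+b)-1_{b>0}(x+b)|\le(|x|-|b|)_+\tag{10}$$

and sum (5) over neurons and relations. A neuron with $\varepsilon_j=1$ contributes at most $Ra_j^2$. ∎

**Lemma A.4 (construction).** *Suppose $T=\sum_Sw_S\mathbf 1_Sn_S^\top$, where $w_S>0$ and the sum has at most $R^2$ terms, all over tight sets. Then some $\theta$ has $F_s=TY_s$ for every $s$ and*

$$\Omega-\mathrm{Corr}\le2\eta q\langle\Lambda,T\rangle.$$

*Proof.* Let $\iota_1,\dots,\iota_q$ be the standard basis of $\mathbb R^q$, and put $k_S=\sqrt{w_S/2}$. For each $S$ and $i$, use two neurons with

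$$x(s)=\pm k_S\,n_S^\top Y_s\iota_i,\qquad v=\pm k_S\iota_i,\qquad b(r)=\begin{cases}k_SK&r\in S,\\-k_SK&r\notin S.\end{cases}$$

By (P1), this pair outputs $1_{r\in S}\,w_S(n_S^\top Y_s\iota_i)\iota_i$. Summing gives $F_s=TY_s$, using at most $2R^2q$ neurons.

The vectors $(x_j(s))_j$ and $(b_j(r))_j$ span a space of dimension at most $Rq+R$. Let the nonzero columns of $W_1$ be an orthonormal basis of that space, and let $e_s,p_r$ be the corresponding coordinates.

By (P2) and $RK^2/N\le\eta$,

$$\Omega\le(1+\eta)\mu q\sum_Sw_S,\qquad\mathrm{Corr}=\mu\sum_{S,i}w_S\,\mathbb E_s(n_S^\top Y_s\iota_i)^2\ge(1-\eta)\mu q\sum_Sw_S.$$

Tightness gives $\mu\sum_Sw_S=\langle\Lambda,T\rangle$. ∎

### A.4 Proof of Theorem 4.1

**The certificate.** Let $\Lambda$ be the Frobenius projection of $I$ onto the convex set

$$\{\Lambda':\|\Lambda'^\top\mathbf 1_S\|\le\mu\text{ for all }S\}.$$

By uniqueness, $\Lambda$ is invariant under simultaneous permutations of rows and columns. Hence $\Lambda=\lambda_0J+\lambda_1(I-J)$. For $|S|=xR$ the constraint is exactly (3), so these are the numbers defined in Section 4.2. Taking $x=1$ gives $\lambda_0\le\lambda$.

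Put $T=I-\Lambda$. The rows of $TY_s$ are $f_g^*(s,r)$. Zero is interior to the constraint set, so the KKT conditions give

$$T=\sum_{S\text{ tight}}w_S\mathbf 1_Sn_S^\top,\qquad w_S\ge0.$$

By Carathéodory's theorem for cones, at most $R^2$ terms are needed.

Let $M=\mu^{-1}\sum_Sw_S\mathbf 1_S\mathbf 1_S^\top\succeq0$. Then $T=M\Lambda$, so $\Lambda=(I+M)^{-1}$. Also $\mu\sum_Sw_S=\mathrm{tr}(\Lambda(I-\Lambda))\le R/4$, which gives $\|M\|_{\rm op}\le R/(4\lambda^2)$. Therefore

$$\Big(1+\frac R{4\lambda^2}\Big)^{-1}\le\lambda_0,\lambda_1\le1.$$

So $\Lambda$ is a $\kappa$-certificate with $\kappa=\min\{\lambda_0,\lambda_1\}/\mu$, and $1/\kappa\lesssim1$.

**Structure and output.** Expanding $F_s-Y_s=(F_s-TY_s)-\Lambda Y_s$ gives (8) with

$$\mathrm{Div}=\tfrac12\mathbb E_s\|F_s-TY_s\|^2,\qquad\mathcal L_0=\mathbb E_s\big[\langle\Lambda Y_s,TY_s\rangle+\tfrac12\|\Lambda Y_s\|^2\big].$$

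Lemma A.4 shows that $\min\mathcal L-\mathcal L_0\lesssim\eta$.

Let $\theta$ be a near-minimizer as in the theorem. The loss is nonnegative, so $\Omega\le\mathcal L(0)+1\lesssim1$. It follows that $V\lesssim1$, $\|W_2\|\lesssim1$ and $\Xi\lesssim N^{-1/10}$. Lemma A.3 gives $\mathrm{Div}\lesssim N^{-1/10}$. By (P1) and (P2),

$$\mathrm{Corr}\ge(1-\eta)q\lambda_0(1-\lambda)-K\sqrt{2\,\mathrm{Div}}\gtrsim1,$$

so (9) gives $V\gtrsim1$.

Write $\approx$ when the mean squared difference over subjects is $\lesssim N^{-1/120}$. Lemma A.3 shows that $\theta$ is $\delta$-geometric with $\delta\lesssim N^{-1/120}$, and that

$$W_1e_s\approx By_s,\qquad e_s\approx W_1^\top By_s,\qquad W_2D_rW_1(e_s+p_r)\approx f(s,r)\approx f^*_g(s,r).$$

**Transfer.** These estimates imply

$$W_1W_1^\top By_s\approx By_s,\qquad W_2D_r(By_s+W_1p_r)\approx(TY_s)_r.\tag{11}$$

In both relations, the difference between the two sides is an affine function of $y_s$.

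Assume Lemma A.1 also for $g'$, with data $Y'_s$ and $y'_s$. Both $y_s$ and $y'_s$ have mean zero and covariance within $\eta$ of $I$. The mean square of an affine function therefore grows by a factor of at most two when $y_s$ is replaced by $y'_s$. So (11) holds for $g'$ as well.

It remains to check that the gates are unchanged. If $\varepsilon_j<1$, then (P1) and (P3) for $g'$, together with (4), give

$$\mathbb E_s\big(|(By'_s)_j|/a_j-\tau_j\big)_+^2\le2K\big(\mathbb E(G-\tau_j)_++\eta\big)\le2K(\varphi(\tau_j)+\eta)\lesssim\varepsilon_j^{1/6}.$$

For every other neuron, $(By'_s)_j=0$. By (9) and (10),

$$\sigma(By'_s+W_1p_r)\approx D_r(By'_s+W_1p_r).$$

Since $e'_s=W_1^\top By'_s$ and $\sigma$ is 1-Lipschitz,

$$f'(s,r)\approx W_2\,\sigma(By'_s+W_1p_r)\approx W_2D_r(By'_s+W_1p_r)\approx f^*_{g'}(s,r).$$

Choose $c$ small enough that $C_\lambda K^CN^{-1/120}\le N^{-c}$ for large $N$. All three claims follow. ∎

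### A.5 Proof of Corollary 4.2

If $\lambda_0=\lambda$, constraint (3) for $x<1$ reads $\lambda_1^2x/(1+x)\le\lambda^2$. It is strongest at $x=(R-1)/R$. Hence, for $\lambda_1\ge0$,

$$(\lambda,\lambda_1)\text{ is feasible}\iff\lambda_1\lambda^*\le\lambda.\tag{12}$$

If $\lambda\ge\lambda^*$, the point $(\lambda,1)$ is feasible. It is optimal because every feasible point has $\lambda_0\le\lambda$.

Conversely, suppose $\lambda_1=1$. Then $M=\Lambda^{-1}-I$ is nonzero and vanishes on $\mathbf 1^\perp$. The only set with $w_S>0$ is therefore $[R]$. Its tightness gives $\lambda_0=\lambda$, and (12) gives $\lambda\ge\lambda^*$.

For the statements about logits, discard degenerate subjects and queries on which the output is at distance greater than $1$ from $f^*$. By Markov's inequality, this removes an $O(N^{-c})$ fraction of queries. By (P4), the remaining error changes any difference of logits by at most $3\sqrt q$.

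Suppose $\lambda\le1/3$. Taking $x=\lfloor R/2\rfloor/R$ in (3), for which $x(1-x)\ge2/9$, gives $\lambda_1\le1/\sqrt2$. Thus $\min\{\alpha_0,\alpha_1\}\ge1/4$. The coefficients of the codes in $f^*$ have absolute sum at most $2$. So (P4) gives the correct token a margin of at least $q(1/4-4\zeta)\ge q/8$, which exceeds $3\sqrt q$.

Suppose $\lambda\ge\lambda^*$. Under $f^*$, each attribute of $s$ beats every other token by at least $(1-\lambda)q(1/R-2\zeta)\ge(1-\lambda)q/(2R)$. This also exceeds $3\sqrt q$ for large $N$. ∎

### A.6 Proof of Theorem 4.3

Constants in this proof may depend on $R$ and $\lambda$.

**The certificate.** Let $\Lambda=\lambda J+\lambda_1(I-J)$ with $\lambda_1=\min\{1,\lambda/\lambda^*\}>\lambda$. By (12), $\Lambda$ is a $\kappa$-certificate with $\kappa=R^{-1/2}$. The set $[R]$ is tight. If $\lambda<\lambda^*$, so are all sets of size $R-1$.

The matrix $Q=I-\Lambda$ has off-diagonal entries $\beta>0$ and diagonal entries $1-\lambda_1+\beta$. Since the codes are centered, $\sum_t\pi_{s,r}(t)u_t$ is row $r$ of $QY_s$. Writing $H$ for entropy, we obtain the exact identity

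$$-\log\hat\pi_{s,r}(g_r(s))=H(\pi_{s,r})+\mathrm{KL}(\pi_{s,r}\|\hat\pi_{s,r})-\langle(\Lambda Y_s)_r,f(s,r)\rangle.$$

This gives (8), with $\mathrm{Div}=\mathbb E_s\sum_r\mathrm{KL}(\pi_{s,r}\|\hat\pi_{s,r})$ and $\mathcal L_0=\mathbb E_s\sum_rH(\pi_{s,r})$. Concavity of entropy gives $\mathcal L_0\ge R\lambda\log N$.

**A matching network.** Define $T_{rr'}=q^{-1}\log(1+NQ_{rr'}/\lambda)$. Then $T=t_0J+t_1(I-J)$, where

$$qt_0=R\log N+O(1),\qquad0\le qt_1=O(1),$$

and $t_1=0$ if $\lambda\ge\lambda^*$. Since $\sum_{|S|=R-1}\mathbf 1_S\mathbf 1_S^\top=(I-J)+(R-1)^2J$,

$$T\Lambda^{-1}=\frac{t_1}{\lambda_1}\sum_{|S|=R-1}\mathbf 1_S\mathbf 1_S^\top+\Big(\frac{t_0}\lambda-\frac{(R-1)^2t_1}{\lambda_1}\Big)J.$$

Both coefficients are nonnegative for large $N$. Multiplying on the right by $\Lambda$ puts $T$ in the form required by Lemma A.4, with at most $R+1$ tight sets. The resulting network has $\Omega-\mathrm{Corr}=O(\eta\log N)$.

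For nondegenerate $s$, (P4) shows that this network's logit for every token $t$ is

$$\log\big(N\pi_{s,r}(t)/\lambda\big)+O(\zeta\log N).$$

The KL divergence is therefore $O(\zeta\log N)=O(\gamma)$. For degenerate $s$, all logits are $O(\log N)$, and so is the divergence. These subjects form a fraction at most $N^{-1/2}$. Hence $\min\mathcal L\le\mathcal L_0+O(\gamma)$.

**Near-minimizers.** Any $\theta$ as in the theorem has $\Omega\le R\log N+1$. Thus $\Xi=O(\gamma+\eta'\log N)=O(\gamma)$, and Lemma A.3 gives $\mathrm{Div}=O(\gamma)$.

It remains to bound $V$ from below. Data processing for the event that the answer is correct gives

$$\mathrm{KL}(\pi_{s,r}\|\hat\pi_{s,r})\ge-\beta\log\hat\pi_{s,r}(g_r(s))-\log2.$$

The unregularized loss is therefore $O(1)$. By (8), $\mathrm{Corr}\ge R\lambda\log N-O(1)$. Then (9) shows that $V$ is at least a constant multiple of $\log N$. Lemma A.3 now gives (1) and (2) with $\delta=O(\gamma^{1/12})$. ∎

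### A.7 Proof of Theorem 4.4

Both activations satisfy $\sigma(x)-\sigma(-x)=x$, $|\sigma'|\le2$, $|\sigma''|\le2$ and $2\sigma'(1)>1$. From the codes we need only $\max_t\|u_t\|\le K$, which holds with probability at least $1-1/N$. Constants may depend on $L$.

**Upper bound.** Put $\omega=N^{1/(2L+2)}$. Store $\omega N^{-1/2}y_s$ in $Rq$ coordinates of $e_s$, and store the indicator of $r$ in $R$ other coordinates of $p_r$.

For each pair $(r',i)$, let $x=\omega^2N^{-1/2}u_{g_{r'}(s),i}$, so that $|x|\le K/\omega$. Four first-layer neurons supply

$$\sigma(1_{r=r'}+x)-\sigma(1_{r=r'}-x)-\sigma(x)+\sigma(-x).$$

This is zero if $r\ne r'$, and equals $(2\sigma'(1)-1)x+O(x^2)$ if $r=r'$. The next matrix sums over $r'$ and divides by $2\sigma'(1)-1$.

Each of $W_2,\dots,W_L$ also multiplies the signal by $\omega$. The signal passes through each later activation exactly, as $z=\sigma(z)-\sigma(-z)$. Since $\omega^{L+1}=\sqrt N$, every output coordinate has error $O(K^2/\omega)$. Also $\|\theta\|^2=O(K^C\omega^2)$. Therefore

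$$\mathcal L'=O\big(K^C(\omega^{-2}+N^{-\nu})\big)\le N^{-3\nu/4}$$

when $c'$ is small enough.

**Linearity.** If $\mathcal L'(\theta)\le N^{-\nu/2}$, then $\|\theta\|\le\varrho:=\omega N^{\nu/4}$.

View hidden layer $l$ as a function of the subject embedding. Its first derivative has operator norm at most $(2\varrho)^l$. By the chain rule, the supremum $H_l$ of the norm of its second derivative satisfies

$$H_l\le\tfrac12(2\varrho)^{2l}+2\varrho H_{l-1},\qquad H_0=0,$$

so $H_l\le(2\varrho)^{2l}$. The output thus has second derivative $O(\varrho^{2L-1})$. Taylor's theorem and $\sum_s\|e_s\|^2\le\varrho^2$ give

$$\mathbb E_s\|f(s,r)-M_re_s-c_r\|=O(\varrho^{2L+1}/N)=O\big(N^{-1/(4L+4)}\big),$$

where the last step uses the bound on $\nu$. By Cauchy–Schwarz, $\mathbb E_s\sum_r\|f(s,r)-u_{g_r(s)}\|\le\sqrt{2R}\,N^{-\nu/4}$. The triangle inequality completes the proof. ∎
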